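# SLOPE with Data-Dependent Regularization: Uniform Characterization and Its Sharp Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** SLOPE has one tuning parameter per coordinate, but its exact high-dimensional characterization is known only for a regularizing sequence fixed in advance. We prove that the characterization holds for all sequences at once. For a Gaussian design with $n$ rows, $p$ columns and arbitrary covariance, at bounded signal-to-noise ratio, the uniform error is $O((\log p/n)^{1/3})$. This covers every nonzero sequence whose predicted or realized risk is bounded, however close it is to interpolation. A matching lower bound shows that no deterministic prediction has a better rate in general. As consequences, choosing the sequence with hindsight cannot beat the oracle risk asymptotically, and that risk can be attained without knowing the signal distribution, the covariance or the noise level.

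## I. Introduction

### A. Motivation and Problem Setup

Consider the linear model $y=A\beta+w$, with design $A\in\mathbb R^{n\times p}$, signal $\beta$ and noise $w$. Let $\Lambda_p$ be the set of nonzero sequences $0\le\lambda_1\le\dots\le\lambda_p$. The SLOPE estimator [2] is
$$\hat\beta_\lambda\in\arg\min_b\ \tfrac12\|y-Ab\|^2+J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{(i)},\tag{1}$$
where $|b|_{(1)}\le\dots\le|b|_{(p)}$.

Hu and Lu [1, Theorem 1] determined its limit when $A$ is i.i.d. Gaussian, $n/p\to\delta$, and the empirical laws of $\beta$, $w$ and $\lambda$ converge. For pseudo-Lipschitz $\psi$ they showed that
$$\frac1p\sum_{i=1}^p\psi(\hat\beta_{\lambda,i},\beta_i)\xrightarrow{\ \mathbb P\ }\mathbb E\,\psi\big(\eta(B+\sigma_*H),B\big).\tag{2}$$
Here $B$ follows the limiting law of the signal and $H$ is an independent standard Gaussian. The scalar function $\eta$ is determined by the limiting laws and by the solution $(\sigma_*,\tau_*)$ of two equations.

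The sequence in (2) is deterministic, whereas in practice it is tuned on the data. A uniform version is conjectured in a footnote of [1] for the one-parameter BHq family. That paper also leaves open correlated designs, and tuning without knowledge of the signal distribution. This leads to two questions:

1. Does the characterization survive when all $p$ weights are chosen after seeing the data?
2. How much accuracy does this freedom cost?

### B. Main Contributions

*1) Uniform characterization.* Theorem 1 describes $\hat\beta_\lambda$ simultaneously over $\Lambda_p$, with error $O((\log p/n)^{1/3})$. The covariance may be singular, $p$ may be as large as $e^{o(n)}$, and no empirical law has to converge. The weights need no upper or lower bound. The theorem implies (2), uniformly over compact sets of limiting weight distributions (Corollary 1).

*2) Sharp rate.* Theorem 2 gives a matching lower bound. In particular, a uniformly consistent prediction exists for all covariances exactly when $\log p=o(n)$.

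*3) Fundamental limit and data-driven regularization.* The best risk obtainable with hindsight matches the best risk of a deterministic sequence, up to the same error. Validation over a list of $p^{O(1/\epsilon)}$ estimates attains this risk as $\epsilon\to0$ (Proposition 3).

### C. Related Work

*1) A fixed penalty.* Bu et al. [3] obtained (2) by approximate message passing. Wang, Weng and Maleki [4] and Celentano [5] gave finite-sample versions. These works treat one sequence, i.i.d. designs and proportional dimensions. For a fixed convex penalty there are also results on correlated Gaussian designs [6], [7] and on non-Gaussian entries [8].

*2) Uniformity and tuning.* The closest results concern one tuning parameter. Miolane and Montanari [9] characterized the LASSO uniformly over a compact interval of positive penalty levels. Celentano, Montanari and Wei [10] extended this to well-conditioned covariances. At accuracy $\epsilon$ their failure probability is $C\epsilon^{-4}e^{-cn\epsilon^4}$, which gives a rate of about $n^{-1/4}$. Thus Theorem 1 has a faster rate over a $p$-dimensional family. Han and Xu [11] treated the ridge path down to interpolation. Koehler et al. [12] proved one-sided uniform risk bounds over norm balls for arbitrary covariance. Numerical design of the weights is studied in [13], and two-level sequences in [14]. We know of no earlier characterization that is uniform over all SLOPE sequences.

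*3) Techniques.* We use Gordon's inequality [15] in both directions, as in the convex Gaussian min-max theorem (CGMT) [16], [17]. The variational proof of Proposition 1 follows the treatment of the LASSO in [10]. Proposition 2 rests on Bronshtein's entropy bound [18]. The lower bound uses widely spaced coefficients, as in [19], and duplicated columns, as in [20].

### D. Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\mu_x$ for the empirical law of a vector $x$, and $W_2$ for the Wasserstein-2 distance. Also $x_+=\max(x,0)$ and $x\wedge x'=\min(x,x')$. A function $\psi$ is pseudo-Lipschitz if $|\psi(x)-\psi(x')|\le L(1+\|x\|+\|x'\|)\|x-x'\|$ for some $L$. Statements about $\hat\beta_\lambda$ apply to every minimizer of (1).

### E. Paper Outline

Section II defines the prediction and measures the size of the SLOPE family. Section III states the upper and lower bounds, and Section IV applies them to tuning. Section V proves the main results, with auxiliary proofs in the Appendix.

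## II. Proximal Problem and the Size of the SLOPE Family

Let the rows of $A$ have covariance $\Sigma/n$, and let $V$ be the range of $\Sigma$. Put
$$\sigma_w=\frac{\|w\|}{\sqrt n},\qquad v(b)=\frac{\Sigma^{1/2}(b-\beta)}{\sqrt n},\qquad \mathsf R(b)=\sqrt{\sigma_w^2+\|v(b)\|^2},\qquad v_0=v(0).$$
Thus $\mathsf R(b)^2$ is the prediction risk of $b$. For $v\in V$ define
$$F_\lambda(v)=\min\{J_\lambda(b)/n:\ v(b)=v\}.$$
This is a norm on $V$ evaluated at $v-v_0$.

For $h\sim\mathcal N(0,I_p/n)$, consider the proximal problem
$$X(h)=\arg\min_{v\in V}\ \tfrac12\|v-\sigma h\|^2+\tau F_\lambda(v)\tag{3}$$
and the equations
$$\sigma^2=\sigma_w^2+\mathbb E\|X\|^2,\qquad 1=\tau\Big(1-\frac{\mathbb E\langle h,X\rangle}{\sigma}\Big).\tag{4}$$
When $\Sigma=I$, these are the finite-$p$ versions of the equations for $(\sigma_*,\tau_*)$ in [1].

**Proposition 1.** *If $\sigma_w>0$, then (4) has a unique positive solution $(\sigma_\lambda,\tau_\lambda)$ for each $\lambda\in\Lambda_p$.*

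We denote the corresponding map (3) by $X_\lambda$. The next result shows that there are few sorted $\ell_1$ norms, up to scaling and small distortion.

**Proposition 2.** *For $0<\epsilon<1$, the set $\Lambda_p$ can be partitioned into at most $\exp(C\log(ep)/\epsilon)$ classes, with $C$ absolute, such that any $\lambda,\lambda'$ in one class satisfy*
$$J_\lambda/\lambda_p\le(1+\epsilon^2)\,J_{\lambda'}/\lambda'_p\quad\text{on }\mathbb R^p.\tag{5}$$

Both propositions are proved in Appendix A.

## III. Uniform Characterization of SLOPE

### A. Technical Assumptions

- **(A.1)** $A=G\Sigma^{1/2}$, where $G$ has i.i.d. $\mathcal N(0,1/n)$ entries and $\Sigma$ is any positive semidefinite matrix.
- **(A.2)** $\beta$ and $w$ are deterministic, $\sigma_w>0$, and $\mathsf R(0)\le K\sigma_w$ for some $K\ge1$.

Assumption (A.2) bounds the signal-to-noise ratio. Random $\beta$ and $w$ independent of $A$ are handled by conditioning.

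### B. Uniform Performance of Estimation

**Theorem 1.** *Assume (A.1)–(A.2). There is a constant $C$, depending only on $K$, with the following property. Let $\phi:\mathbb R^p\to\mathbb R$ be 1-Lipschitz and let*
$$C\Big(\frac{\log(ep)}{n}\Big)^{1/3}\le\epsilon\le\frac1C.\tag{6}$$
*Then, with probability at least $1-e^{-n\epsilon^2/2}$,*
$$\big|\phi\big(v(\hat\beta_\lambda)\big)-\mathbb E\,\phi(X_\lambda)\big|\le C\sigma_w\epsilon\tag{7}$$
*simultaneously for all $\lambda\in\Lambda_p$ and all minimizers with $\sigma_\lambda\wedge\mathsf R(\hat\beta_\lambda)\le K\sigma_w$.*

*On the same event, $\hat\beta_\lambda$ may be replaced in (7) by any $b$ such that*
$$\|y-Ab\|\le\|y-A\hat\beta_\lambda\|+\epsilon^2\|y\|,\qquad J_\lambda(b)\le(1+3\epsilon^2)J_\lambda(\hat\beta_\lambda).\tag{8}$$

The expectation in (7) is over $h$ alone, so any function $\lambda(A,y,\beta)$ may be substituted for $\lambda$.

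For $\phi(v)=(\sigma_w^2+\|v\|^2)^{1/2}$, the Gaussian Poincaré inequality gives $|\mathbb E\phi(X_\lambda)-\sigma_\lambda|\le\sigma_\lambda/\sqrt n$. After enlarging $C$, we obtain a risk formula with no restriction on the sequence:
$$\sup_{\lambda\in\Lambda_p}\big|\mathsf R(\hat\beta_\lambda)\wedge K\sigma_w-\sigma_\lambda\wedge K\sigma_w\big|\le C\sigma_w\epsilon.\tag{9}$$

In the setting of [1], the prediction reduces to the scalar formula.

**Corollary 1.** *Let $\Sigma=I$, $n/p\to\delta\in(0,\infty)$, $W_2(\mu_\beta,\mu_B)\to0$, and let $\sigma_w$ have a positive limit. Let $\mathcal K$ be a $W_2$-compact set of laws on $[0,\infty)$, excluding the point mass at $0$ if $\delta\le1$. Write $\Phi(\mu)$ for the right side of (2) when the limiting law of the weights is $\mu$. Then, for any $\zeta_p\to0$,*
$$\sup_{\mu\in\mathcal K}\ \sup_{\lambda\in\Lambda_p:\,W_2(\mu_\lambda,\mu)\le\zeta_p}\Big|\frac1p\sum_i\psi(\hat\beta_{\lambda,i},\beta_i)-\Phi(\mu)\Big|\xrightarrow{\ \mathbb P\ }0.$$

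A singleton $\mathcal K$ gives (2) for nonzero sequences. The BHq laws with level $q\in[q_0,1]$ form a compact set for each $q_0>0$. The uniform convergence conjectured in [1] therefore holds on every such range, and (9) covers all levels.

### C. Sharpness of the Rate

**Theorem 2.** *There are absolute constants $c,n_0>0$ such that the following holds for all $p\ge n\ge n_0$ and all $w$ with $\sigma_w=1$. There exist $\Sigma$, $\beta$ and a 1-Lipschitz $\phi$, with $\mathsf R(0)\le\sqrt2$ and $\sup_\lambda\sigma_\lambda\le4$, such that every deterministic function $M:\Lambda_p\to\mathbb R$ satisfies, with probability at least $1/2$,*
$$\sup_{\lambda\in\Lambda_p}\big|\phi\big(v(\hat\beta_\lambda)\big)-M(\lambda)\big|\ge c\Big(\frac{\log p}{n}\wedge1\Big)^{1/3}.$$

The test function is simply the distance to a fixed point. Remark 1 below shows that an error of order $n^{-1/3}$ is unavoidable even for $\Sigma=I$ and $p\asymp n$.

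## IV. Fundamental Limit and Data-Driven Regularization

Define the oracle value $\sigma_{\rm opt}=\inf_{\lambda\in\Lambda_p}\sigma_\lambda$. To approach it from data, suppose that $n'$ further observations $y'=A'\beta+w'$ are available. Here $A'$ is independent of $A$ and has i.i.d. rows of the same law, and $w'$ is deterministic with $\|w'\|^2\le K^2\sigma_w^2n'$.

*Step 1.* Fix one sequence $\nu$ in each class of Proposition 2. For each $\nu$ and each $j=1,\dots,\lceil\epsilon^{-2}\rceil$, compute
$$b_{\nu,j}\in\arg\min\Big\{J_\nu(b):\ \|y-Ab\|\le\min_{b'}\|y-Ab'\|+j\epsilon^2\|y\|\Big\}.$$

*Step 2.* Return the candidate $\tilde b$ that minimizes $\|y'-A'b_{\nu,j}\|$.

By Lagrange duality, each candidate solves (1) for a positive multiple of $\nu$.

**Proposition 3.** *Assume (A.1), (A.2) and (6), with $C=C(K)$ large enough, and let $Cn\epsilon^2\le n'\le n$. With probability at least $1-2e^{-n\epsilon^2/2}$:*

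*(a)* $\ \big|\inf_{\lambda\in\Lambda_p}\mathsf R(\hat\beta_\lambda)-\sigma_{\rm opt}\big|\le C\sigma_w\epsilon$;

*(b)* $\ \mathsf R(\tilde b)\le\sigma_{\rm opt}+C\sigma_w\epsilon\sqrt{n/n'}$.

Whenever $\log p=o(n)$, both errors can be made to vanish with $n'=o(n)$. In the setting of [1], holding out $o(n)$ observations leaves $\delta$ unchanged. The proof of Corollary 1 also gives $\limsup\sigma_{\rm opt}\le\inf_\mu\sigma_*(\mu)$. Hence $\tilde b$ is asymptotically at least as accurate as the oracle design of [1].

## V. Proof of Main Results

Dividing $y,\beta,w,\lambda$ by $\sigma_w$, we may assume $\sigma_w=1$. The constants $c,C>0$ depend only on $K$ and may change between lines. In the proof of Theorem 1, $n\epsilon^3\ge\log(ep)$ and $\epsilon$ is smaller than a constant depending on $K$. We call an event *likely* if its probability is at least $1-Ce^{-n\epsilon^2}$.

We use two facts about a function $\varphi$ of an $\mathcal N(0,I/n)$ vector.

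- **(G1)** If $\varphi$ is 1-Lipschitz, then $\operatorname{Var}\varphi\le1/n$ and $\mathbb P(|\varphi-\mathbb E\varphi|\ge t)\le2e^{-nt^2/2}$.
- **(G2)** If $\nabla\varphi$ is $C$-Lipschitz, then it is likely that $|\varphi-\mathbb E\varphi|\le C\epsilon(\mathbb E\|\nabla\varphi\|+\epsilon)$.

To obtain (G2), take $q=n\epsilon^2$ in the Maurey–Pisier inequality $\|\varphi-\mathbb E\varphi\|_{L^q}\le2\sqrt{q/n}\,\|\nabla\varphi\|_{L^q}$ [21]. Then apply (G1) to $\|\nabla\varphi\|$ and use Markov's inequality.

### A. The Auxiliary Problem

Put $\bar w=w/\sqrt n$ and $r(v)=\|Gv-\bar w\|$, so that $\|y-Ab\|=\sqrt n\,r(v(b))$. Then $\hat v=v(\hat\beta_\lambda)$ minimizes $r^2/2+F_\lambda$ over $V$, and $J_\lambda(\hat\beta_\lambda)=nF_\lambda(\hat v)$. It is likely that $r(v_0)\le C$.

Define
$$\theta_\lambda=\sigma_\lambda/\tau_\lambda,\qquad f_\lambda=F_\lambda/\theta_\lambda,\qquad\omega_\lambda=\mathbb Ef_\lambda(X_\lambda),\qquad\rho_\lambda=(\mathbb E\|X_\lambda\|^2)^{1/2}.$$
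For $s>0$ let
$$\ell_h(v)=\sqrt{1+\|v\|^2}-\langle h,v\rangle,$$
$$Q_h^s(v)=\frac{1+\|v\|^2}{2s}+\frac s2-\langle h,v\rangle=\ell_h(v)+\frac{(\sqrt{1+\|v\|^2}-s)^2}{2s}.\tag{10}$$
If $f$ is a nonnegative multiple of some $F_\lambda$, set $\Psi_{s,f}(h)=\min_V(Q_h^s+f)$.

The minimizer defining $\Psi_\lambda:=\Psi_{\sigma_\lambda,f_\lambda}$ is $X_\lambda(h)$. It is $\sigma_\lambda$-Lipschitz in $h$, and $\nabla\Psi_\lambda=-X_\lambda$. By (4),
$$\mathbb EQ_h^s(X_\lambda)=\theta_\lambda+\frac{(s-\sigma_\lambda)^2}{2s},\qquad\mathbb E\Psi_\lambda=\theta_\lambda+\omega_\lambda.\tag{11}$$

Finally, let
$$B_f=\{z\in\mathbb R^p:\langle z,v-v_0\rangle\le f(v)\ \text{for all }v\in V\},\qquad a(f)=\tfrac12-\tfrac12\mathbb E\operatorname{dist}^2(h,B_f).$$
The quantity $a(f)$ is nondecreasing in $f$.

**Lemma 1.** *For all such $f$ and $s$,*
$$s\,a(f)+\frac1{2s}\le\mathbb E\Psi_{s,f}\le s\,a(f)+\frac{K^2}{2s}.\tag{12}$$
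*For every $\lambda\in\Lambda_p$, we have $a(f_\lambda)\ge0$ and $1/(2\sigma_\lambda)\le\theta_\lambda+\omega_\lambda\le2K^2/\sigma_\lambda$.*

Let $S=\{v\in V:\|v\|\le2K\}$ and
$$d_\lambda(v)=|\phi(v)-\mathbb E\phi(X_\lambda)|+\big|\|v\|-\rho_\lambda\big|.$$

**Lemma 2.** *Fix $\lambda$ with $\sigma_\lambda\le K$, and a constant $C_1$ depending only on $K$. The following events are likely.*

*(i) For all $v\in S$, $\ \ell_h(v)+f_\lambda(v)\ge\Psi_\lambda(h)+c\,d_\lambda(v)^2-C\epsilon^2$.*

*(ii) There are points $v^\uparrow,v^\downarrow\in S$, each satisfying*
$$\big|\|v\|-\rho_\lambda\big|\le C\epsilon,\qquad|\ell_h(v)-\theta_\lambda|\le C\epsilon,\qquad\ell_h(v)+f_\lambda(v)\le\Psi_\lambda(h)+C\epsilon^2.$$
*If $\theta_\lambda<1/(4K)$, then also $\ell_h(v^\uparrow)\ge\theta_\lambda+C_1\epsilon$ and $\ell_h(v^\downarrow)\le\theta_\lambda-C_1\epsilon$.*

These lemmas are proved in Appendix B.

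### B. A Gaussian Comparison with a Random Threshold

The CGMT compares optimal values with a deterministic threshold. At probability level $e^{-n\epsilon^2}$ these values fluctuate by order $\epsilon$, whereas we need precision $\epsilon^2$. We therefore use the value of a third optimization problem as the threshold.

Let $\gamma\sim\mathcal N(0,1/n)$, $g\sim\mathcal N(0,I_n/n)$, $h$ and $G$ be independent. Define
$$\mathcal P(v,u)=u^\top(Gv-\bar w)+\gamma\|u\|\|v\|,\qquad\mathcal Q(v,u)=u^\top(\|v\|g-\bar w)-\|u\|\langle h,v\rangle.$$
For deterministic continuous functions $k_0,k_1,k_2$ on $S\times\mathbb R^n$, put
$$T=\min_{v\in S}\max_{\|u\|\le1}(\mathcal P+k_0),\quad L=\min_{v\in S}\max_{\|u\|=1}(\mathcal P+k_1),\quad U=\sup_{u\in\mathbb R^n}\min_{v\in S}(\mathcal P+k_2).$$
Let $T',L',U'$ be the same quantities with $\mathcal Q$ in place of $\mathcal P$.

**Lemma 3.** *Suppose that each of the following events has probability at least $1-\pi$:*

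1. *the minimum and maximum in $T$ can be exchanged;*
2. *$|T|\le D$;*
3. *$U'\le T'\le L'$.*

*Then $\mathbb P(U>L+2\Delta)\le17\pi D/\Delta$ for $0<\Delta\le D$.*

*Proof.* Gordon's inequality [15] concerns finite Gaussian arrays $Y,Y'$ with equal means and equal covariances within each row. If the covariances across rows are at least as large for $Y$ as for $Y'$, then $\min_i\max_jY_{ij}\succeq\min_i\max_jY'_{ij}$ in stochastic order.

The covariance of $\mathcal P$ exceeds that of $\mathcal Q$ by
$$n^{-1}\big(\|u\|\|u'\|-\langle u,u'\rangle\big)\big(\|v\|\|v'\|-\langle v,v'\rangle\big).$$
This is nonnegative, and it vanishes if $v=v'$ or $u=u'$. So the inequality applies with rows indexed by $v$. A point $v$ may be repeated with different offsets and different sets of $u$. The inequality also applies to $-\mathcal P,-\mathcal Q$ with rows indexed by $u$. Finite nets and increasing balls extend these statements to our index sets.

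Let $T_*,T_*'$ denote $T,T'$ with the minimum and maximum exchanged. We obtain
$$T\succeq T',\quad\min(L,T)\succeq\min(L',T'),\quad T_*\preceq T_*',\quad\max(U,T_*)\preceq\max(U',T_*').$$
Since $T_*'\le T'$, for every $t$,
$$\mathbb P(\min(L,T)\ge t)\ge\mathbb P(T'\ge t)-\pi\ge\mathbb P(T_*\ge t)-\pi\ge\mathbb P(T\ge t)-2\pi,$$
$$\mathbb P(\max(U,T)\le t)\ge\mathbb P(\max(U',T'_*)\le t)-\pi\ge\mathbb P(T'\le t)-2\pi\ge\mathbb P(T\le t)-2\pi.$$
Thus $\mathbb P(L<t\le T)\le2\pi$ and $\mathbb P(T\le t<U)\le2\pi$.

Integrate these bounds over $t\in[-2D,2D]$. Each of the events $\{|T|\le D,\ L<T-\Delta\}$ and $\{|T|\le D,\ U>T+\Delta\}$ then has probability at most $8\pi D/\Delta$. Adding $\mathbb P(|T|>D)\le\pi$ finishes the proof. ∎

To evaluate the auxiliary values, put $\xi(t)=\|tg-\bar w\|-\sqrt{1+t^2}$. Then
$$\max_{\|u\|=s}\mathcal Q(v,u)=s\big[\ell_h(v)+\xi(\|v\|)\big].\tag{13}$$
It is likely that $|\|g\|-1|+|\langle g,\bar w\rangle|\le C\epsilon$. Differentiation then gives $|\xi|+|\xi'|\le C\epsilon$ on any interval $[0,R]$ with $R$ depending only on $K$.

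### C. Proof of Theorem 1

Call a set $\mathcal C\subset\{\lambda:\sigma_\lambda\le K\}$ a *cell* if it lies in one class of Proposition 2 and each of $\sigma_\lambda,\theta_\lambda,\omega_\lambda$ varies by at most $\epsilon^2$ on it.

**Lemma 4.** *For each cell, the following holds with probability at least $1-C\epsilon^{-2}e^{-n\epsilon^2}$. For all $\lambda\in\mathcal C$ and all $b$ satisfying (8), $d_\lambda(v(b))\le C\epsilon$.*

*Proof. Step 1: Two extreme members.* We may assume that $\lambda_p/\theta_\lambda\in[1/j,j]$ on $\mathcal C$ for some $j$. Indeed, our constants do not depend on $j$, so the upper limit of the resulting events as $j\to\infty$ covers the whole cell.

Choose $\lambda^-,\lambda^+\in\mathcal C$ at which $\lambda_p/\theta_\lambda$ is within a factor $1+\epsilon^2$ of its infimum and supremum, respectively. We use subscripts $\pm$ for these two sequences. With $\chi=(1+\epsilon^2)^2$, inequality (5) gives
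$$f_-/\chi\le f_\lambda\le\chi f_+\qquad(\lambda\in\mathcal C).\tag{14}$$
By strong convexity, (11) and Lemma 1,
$$\frac{\mathbb E\|X_+-X_\lambda\|^2}{2\sigma_\lambda}\le\mathbb E\big[Q_h^{\sigma_\lambda}(X_+)+f_\lambda(X_+)\big]-\theta_\lambda-\omega_\lambda\le C\epsilon^2.$$
Write $d,\rho,\theta$ for $d_+,\rho_+,\theta_+$. The last bound gives $|d_\lambda-d|\le C\epsilon$ for $\lambda\in\mathcal C$.

The function $\Psi_+-\Psi_-$ has mean at most $2\epsilon^2$ in absolute value, and its gradient is $X_--X_+$. By (G2), it is likely that
$$|\Psi_+(h)-\Psi_-(h)|\le C\epsilon^2.\tag{15}$$

*Step 2: The three problems.* Let $I=[(\theta-\epsilon^2)_+,\theta+\epsilon^2]$. We apply Lemma 3 with
$$\begin{aligned}
k_0&=f_+(v)+2\epsilon\|u\|(\|v\|-4K)+2\epsilon(4K-\rho),\\
k_1&=f_-(v)-c_1d(v)^2+C_2\epsilon^2,\\
k_2&=f_+(v)+2\epsilon\big|\|u\|\|v\|-\rho\big|+\max_{\vartheta\in I}\tfrac\vartheta2(1-\|u\|^2)-C_2\epsilon^2.
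\end{aligned}$$
The constants $c_1$ and $C_2$ are chosen below.

It is likely that $|\gamma|\le2\epsilon$. In that case $\gamma+2\epsilon\ge0$, and $(\gamma+2\epsilon)\|v\|\le8K\epsilon$ on $S$. Hence $\mathcal P+k_0$ is convex in $v$ and concave in $u$, and the minimax theorem [22] permits the exchange in $T$. Testing $u=0$ and $v=v_0$ gives $0\le T\le r(v_0)+8K\epsilon$. So the first two events of Lemma 3 are likely, with $D=C$.

*Step 3: Ordering the auxiliary values.* Choose $C_1$ so that $\sup_{[0,2K]}|\xi|+9K\epsilon\le C_1\epsilon$ on the likely event following (13). Work on that event, on (15), and on the events of Lemma 2 for $\lambda^\pm$. Put $\Xi=\Psi_+(h)+\xi(\rho)$. By (13),
$$T'=\min_S\Big\{\big[\ell_h(v)+\xi(\|v\|)+2\epsilon(\|v\|-4K)\big]_++f_+(v)\Big\}+2\epsilon(4K-\rho).$$
Dropping the positive part and using Lemma 2(i) gives
$$T'\ge\Xi+\min_S(cd^2-C\epsilon d)-C\epsilon^2\ge\Xi-C\epsilon^2.$$
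At $v^\uparrow$ the bracket is nonnegative, because $\ell_h(v^\uparrow)\ge C_1\epsilon$ whether or not $\theta<1/(4K)$. Evaluating there gives $T'\le\Xi+C\epsilon^2$.

In the same way, Lemma 2(i) for $\lambda^-$ and (15) give $L'\ge\Xi+(C_2-C)\epsilon^2$, once $c_1$ is small.

For $U'$, fix $u$ with $\|u\|=s$. Use the identity $\frac\vartheta2(1-s^2)=-\vartheta(s-1)-\frac\vartheta2(s-1)^2$. At either $v=v^\uparrow$ or $v=v^\downarrow$,
$$\mathcal Q+k_2\le\Xi+(C-C_2)\epsilon^2+(s-1)(\ell_h(v)-\theta)+C_1\epsilon|s-1|-\tfrac12(\theta-\epsilon^2)_+(s-1)^2.$$
If $\theta\ge1/(4K)$, the last three terms total at most $C\epsilon^2$. Otherwise, choose $v^\downarrow$ when $s\ge1$ and $v^\uparrow$ when $s<1$; their total is then at most $0$. Thus $U'\le\Xi+(C-C_2)\epsilon^2$.

None of the constants $C$ in this step depends on $C_2$. For large $C_2$ we therefore have $U'\le T'\le L'$.

*Step 4: Return to SLOPE.* Apply Lemma 3 with $\Delta=\epsilon^2$. With the stated probability,
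$$U\le L+2\epsilon^2,\qquad|\gamma|\le2\epsilon,\qquad r(v_0)\le C.$$
Put $Z=L-\gamma\rho$. The definition of $L$ and the bound $|\gamma(\|v\|-\rho)|\le2\epsilon d(v)$ give
$$r(v)+f_-(v)\ge Z+c\,d(v)^2-C\epsilon^2\qquad(v\in S).\tag{16}$$
Taking $v=v_0$ shows that $Z\le C$.

For any $\lambda\in\mathcal C$ we have $\theta_\lambda\in I$. The minimax theorem and the definition of $k_2$ then give
$$\begin{aligned}
\min_S\Big[\frac{r^2}{2\theta_\lambda}+\frac{\theta_\lambda}2+f_+\Big]
&=\sup_u\min_{v\in S}\Big[u^\top(Gv-\bar w)+\frac{\theta_\lambda}2(1-\|u\|^2)+f_+(v)\Big]\\
&\le U-\gamma\rho+C_2\epsilon^2\le Z+C\epsilon^2.
\end{aligned}$$
Let $v_1\in S$ attain this minimum. By (14) and $Z\le C$, the function $r^2/(2\theta_\lambda)+\theta_\lambda/2+f_\lambda$ is at most $Z+C\epsilon^2$ at $v_1$. The same bound holds at its global minimizer $\hat v$. This function dominates $r+f_\lambda$.

Using (14) again, we find that $v_1$, and every $v(b)$ with $b$ as in (8), lie in the convex set
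$$\mathcal D=\{v\in V:\ r(v)+f_-(v)\le Z+C\epsilon^2\}.$$
By (16), $d\le C\epsilon$ on the nonempty set $\mathcal D\cap S$. So $\mathcal D$ misses the sphere $\|v\|=2K$, and convexity forces $\mathcal D\subset S$. Hence $d_\lambda\le d+C\epsilon\le C\epsilon$ on $\mathcal D$. ∎

It remains to exclude sequences whose realized risk is bounded while their predicted risk is large. The next lemma is proved in Appendix C.

**Lemma 5.** *There is $K'\ge K$, depending only on $K$, such that the following holds for each class with probability at least $1-C\epsilon^{-1}e^{-n\epsilon^2}$. Every $\lambda$ in the class that has a minimizer with $\mathsf R(\hat\beta_\lambda)\le K$ satisfies $\sigma_\lambda\le K'$.*

By Proposition 2 and Lemma 1, the set $\{\sigma_\lambda\le K'\}$ is a union of at most $C\epsilon^{-6}\exp(C\log(ep)/\epsilon)$ cells, defined with $K'$ in place of $K$. Apply Lemma 4 to every cell and Lemma 5 to every class. The total failure probability is at most
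$$\exp\big(C\log(ep)/\epsilon-n\epsilon^2\big).$$
This is at most $e^{-n\epsilon^2/2}$ when the constant in (6) is large enough. Theorem 1 follows. ∎

### D. Proof of Theorem 2

*1) Construction.* Let $\alpha>0$ be a small absolute constant. Set
$$k=\big\lfloor\tfrac14\log p\wedge\alpha n\big\rfloor,\qquad m=\lfloor(\alpha n/k)^{1/3}\rfloor,\qquad q=km.$$
For large $n$ we have $k,m\ge1$, $\ m4^k\le p$, and $\frac12k^{2/3}(\alpha n)^{1/3}\le q\le\alpha n$. It suffices to produce a deviation of order $\sqrt{q/n}$.

Choose disjoint sets $I_{ji}$ of $4^j$ coordinates, for $0\le j<k$ and $1\le i\le m$. Define $D\in\mathbb R^{q\times p}$ by $(Db)_{ji}=2^{-j}\sum_{l\in I_{ji}}b_l$. Its rows are orthonormal. With $\Sigma=D^\top D$ we have $A=\tilde GD$, where $\tilde G=GD^\top$ has i.i.d. $\mathcal N(0,1/n)$ entries. Let
$$\nu^0_{ji}=2(m+i),\qquad x^0=4\nu^0,\qquad\beta=5D^\top\nu^0,\qquad\phi(v)=\|v-v(D^\top x^0)\|.$$
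Then $\phi(v(b))=\|Db-x^0\|/\sqrt n$.

Since $\|\nu^0\|^2\le16km^3\le16\alpha n$, we have $\mathsf R(0)\le\sqrt2$ for $\alpha\le1/400$. Since $B_f\supset V^\perp$, we have $a(f)\ge\frac12-\frac q{2n}\ge\frac14$. Lemma 1 with $K=\sqrt2$ now gives $\sigma_\lambda/4\le\theta_\lambda+\omega_\lambda\le4/\sigma_\lambda$. Thus $\sigma_\lambda\le4$.

*2) Locating the solution.* Call $x\in\mathbb R^q$ *ordered* if $x_{ji}$ is nondecreasing in $i$ and all its entries lie in $[P,2P]$ for some $P>0$. The vectors $\nu=\nu^0-s$ with $s\in\{\pm1\}^q$ are ordered. So are the vectors $x=x^0+\Delta$ with $\|\Delta\|_\infty\le4$.

Let $\lambda(s)$ be the increasing rearrangement of $D^\top\nu$. For every $b$ we have $J_{\lambda(s)}(b)\ge\langle\nu,Db\rangle$. Equality holds at $b=D^\top x$ for ordered $x$, because $D^\top x$ and $D^\top\nu$ are nonnegative and are sorted by a common permutation. Hence $\nu$ is a subgradient of
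$$\tilde J(x)=\min\{J_{\lambda(s)}(b):Db=x\}$$
at every ordered $x$.

The vector $\hat x=D\hat\beta_{\lambda(s)}$ minimizes $\frac12\|y-\tilde Gx\|^2+\tilde J(x)$. Put $z=\tilde G^\top w\sim\mathcal N(0,I_q)$ and $E=\tilde G^\top\tilde G-I$. If $\|E\|<1$, strong convexity gives, for all such $s$ and $\Delta$,
$$\|\hat x-x^0-\Delta\|\le\frac{\|z+s-\Delta+E(\nu^0-\Delta)\|}{1-\|E\|}.\tag{17}$$

We have $\mathbb E\|E\nu^0\|^2=(q+1)\|\nu^0\|^2/n\le32\alpha q$. The standard bound on Gaussian singular values gives $\|E\|=O(\sqrt\alpha)$ with probability tending to one. So for small $\alpha$ and large $n$, with probability at least $0.9$,
$$\|E\|\le0.01,\qquad\|E\nu^0\|\le0.01\sqrt q.$$

*3) Fixed and adaptive signs.* For a fixed $s$, $\|z+s\|/\sqrt q\to\sqrt2$ in probability. Taking $\Delta=0$ in (17) gives $\|\hat x-x^0\|\le1.5\sqrt q$ with probability at least $1/2$.

Now take $s=\operatorname{sign}(z)$ and $\Delta=s+\bar z$, where $\bar z$ is $z$ clipped to $[-3,3]$. In probability,
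$$\frac{\|z+s\|}{\sqrt q}\to\big(2+2\sqrt{2/\pi}\big)^{1/2}>1.85,\qquad\frac{\|z-\bar z\|}{\sqrt q}\to\big(\mathbb E(|z_1|-3)_+^2\big)^{1/2}<0.03.$$
With probability at least $1/2$, the right side of (17) is therefore at most $0.09\sqrt q$, and $\|\hat x-x^0\|\ge1.7\sqrt q$.

If $M(\lambda(s))\ge1.6\sqrt{q/n}$ for some $s$, the first estimate gives a deviation of at least $0.1\sqrt{q/n}$. Otherwise the second estimate does. ∎

**Remark 1.** For $\Sigma=I$ and $p\asymp n$, use the same construction with $k=1$, and give weight $2m\asymp n^{1/3}$ to the remaining coordinates. In both cases above, the residual of the $q$-variable problem is independent of the remaining columns. Its inner products with them are thus $O(\sqrt{\log p})<2m$ with probability tending to one, so those coordinates stay zero. The same proof gives a deviation of order $n^{-1/3}$.

### E. Proof of Proposition 3

Apply Theorem 1 with $2K$ in place of $K$ and $\phi(v)=\sqrt{1+\|v\|^2}$. Large weights give $\hat\beta_\lambda=0$, so $\inf_\lambda\mathsf R(\hat\beta_\lambda)\le K$. Taking infima in (9) proves (a).

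For (b), choose $\lambda$ with $\sigma_\lambda\le\sigma_{\rm opt}+\epsilon\le2K$, and let $\nu$ represent its class. Take the smallest $j\ge1$ for which $\hat\beta_\lambda$ is feasible in Step 1. Then $J_\nu(b_{\nu,j})\le J_\nu(\hat\beta_\lambda)$. Two applications of (5) show that $b_{\nu,j}$ satisfies (8). Hence $\mathsf R(b_{\nu,j})\le\sigma_{\rm opt}+C\epsilon$.

Condition on $A$. For each candidate $b$, the norm $\|y'-A'b\|$ is a $\|v(b)\|$-Lipschitz function of a standard Gaussian vector. Its second moment is $n'\|v(b)\|^2+\|w'\|^2$. Except with probability $2e^{-2n\epsilon^2}$, it is therefore within a factor $1\pm3\epsilon\sqrt{n/n'}$ of the square root of this moment.

There are at most $e^{n\epsilon^2}$ candidates. A union bound gives $\|v(\tilde b)\|^2\le\|v(b_{\nu,j})\|^2+C\epsilon\sqrt{n/n'}$. Since $\mathsf R\ge1$, (b) follows. ∎

## VI. Concluding Remarks

The exact characterization of SLOPE remains valid when the whole regularizing sequence depends on the data, and its worst-case uniform error has order $(\log p/n)^{1/3}$. Three questions remain.

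1. For $\Sigma=I$ and $p\asymp n$, our bounds differ by a factor $(\log p)^{1/3}$. Particular statistics, such as the risk, may also converge faster than the worst Lipschitz function.
2. Theorem 1 does not cover the support size, which can deviate from its scalar prediction even for a fixed limiting weight distribution [1, Example 3].
3. The proof uses Gaussian rows and a bounded signal-to-noise ratio. We do not know how far these assumptions can be relaxed at the same rate.

## Appendix

### A. Proofs of Propositions 1 and 2

*Proposition 1.* On square-integrable $V$-valued functions of $h$, define
$$\mathcal L(X)=\sqrt{\sigma_w^2+\mathbb E\|X\|^2}-\mathbb E\langle h,X\rangle,\qquad\mathcal E(X)=\tfrac12\mathcal L(X)_+^2+\mathbb EF_\lambda(X).$$
Both functionals are convex and continuous, and $\mathcal L$ is strictly convex.

Choose $R$ with $\mathbb E[\|h\|^2\mathbf 1_{\|h\|>R}]\le1/4$. Then $\mathcal L(X)\ge\frac12\|X\|_{L^2}-R\,\mathbb E\|X\|$. A bound on $\mathbb EF_\lambda(X)$ bounds $\mathbb E\|X\|$, since $V$ is finite-dimensional. So $\mathcal E$ has bounded sublevel sets and attains its minimum.

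Put $\sigma=(\sigma_w^2+\mathbb E\|X\|^2)^{1/2}$ and $\theta=\mathcal L(X)_+$. By the first-order condition, $X$ minimizes $\mathcal E$ if and only if it minimizes
$$X'\mapsto\theta\,\mathbb E\langle X/\sigma-h,X'\rangle+\mathbb EF_\lambda(X').\tag{18}$$
If $\theta=0$, this forces $X\equiv v_0$, which is impossible because $\mathcal L(v_0)>0$. So $\theta>0$ at every minimizer, and strict convexity of $\mathcal L$ makes the minimizer unique.

For $\theta>0$, condition (18) is the first-order condition of (3) with $\tau=\sigma/\theta$. The definitions of $\sigma$ and $\theta$ are then exactly (4). Thus positive solutions of (4) correspond to minimizers of $\mathcal E$. ∎

*Proposition 2.* Let $P_\lambda(k)$ be the sum of the $k$ largest entries of $\lambda/\lambda_p$. Interpolate linearly, and keep $P_\lambda$ constant after $p$. This function is concave and nondecreasing, with $P_\lambda(0)=0$ and $P_\lambda(1)=1$. Let $b_1^*\ge\dots\ge b_p^*$ be the sorted magnitudes of $b$, and put $b_{p+1}^*=0$. Summation by parts gives
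$$J_\lambda(b)/\lambda_p=\sum_{k=1}^pP_\lambda(k)(b_k^*-b_{k+1}^*).$$
It therefore suffices to have $P_\lambda\le(1+\epsilon^2)P_{\lambda'}$ on $[1,p]$.

For $0\le j\le\log_2p$, let $k_j=\lfloor\log_2P_\lambda(2^j)\rfloor$. Then $k_0=0$ and $k_{j+1}-k_j\in\{0,1\}$. On $[1,2]$, the function $t\mapsto2^{-k_j}P_\lambda(2^jt)$ is concave and 2-Lipschitz, with values in $[1,4]$. By [18], the set of all such functions can be split into at most $\exp(C\zeta^{-1/2})$ pieces of sup-norm diameter at most $\zeta$.

Take $\zeta=\epsilon^2$, and classify $\lambda$ by recording $k_j$ and the piece for every $j$. This gives at most $(2e^{C/\epsilon})^{1+\log_2p}$ classes with the required property. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Write $f(v)=\sup_{z\in B_f}\langle z,v-v_0\rangle$ and complete the square. With $\Theta=\frac12\operatorname{dist}^2(\cdot,B_f)$, this gives
$$\Psi_{s,f}(h)=\frac{1+\|v_0\|^2}{2s}+\frac s2-\langle h,v_0\rangle-s\,\Theta(h-v_0/s).\tag{19}$$
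The minimizer is at distance $s\operatorname{dist}(h-v_0/s,B_f)$ from $v_0$.

The function $\Theta$ is even and convex, and its gradient is 1-Lipschitz. Hence
$$0\le\mathbb E\Theta(h-v_0/s)-\mathbb E\Theta(h)\le\|v_0\|^2/(2s^2),$$
which proves (12).

By (18), $X_\lambda$ minimizes $\mathcal L+\mathbb Ef_\lambda$. Also $\mathbb EQ_h^s(X)\ge\mathcal L(X)$ for every $X$. So $\theta_\lambda+\omega_\lambda\le\mathbb E\Psi_{s,f_\lambda}$ for all $s$, with equality at $s=\sigma_\lambda$.

Letting $s\to\infty$ in (12) gives $a(f_\lambda)\ge0$. Taking $s=\sigma_\lambda$ gives $\theta_\lambda+\omega_\lambda\ge\sigma_\lambda a(f_\lambda)+1/(2\sigma_\lambda)$. Taking $s=\sigma_\lambda/2$ then gives $\theta_\lambda+\omega_\lambda\le\frac12(\theta_\lambda+\omega_\lambda)+K^2/\sigma_\lambda$. ∎

*Lemma 2.* Drop the subscript $\lambda$, and write $Q_h=Q_h^\sigma$ and $X=X(h)$. By (G1) and (G2), it is likely that $d(X)\le C\epsilon$ and $|\Psi(h)-\theta-\omega|\le C\epsilon$.

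(i) The function $\sqrt{1+t^2}$ is $\kappa$-Lipschitz on $[0,2K]$, with $\kappa=2K/\sqrt{1+4K^2}<1$. By (10) and strong convexity, for $v\in S$,
$$\ell_h(v)+f(v)\ge\Psi(h)+\frac{\|v-X\|^2-\kappa^2(\|v-X\|+C\epsilon)^2}{2\sigma}\ge\Psi(h)+c\|v-X\|^2-C\epsilon^2.$$
Now use $d(v)\le2\|v-X\|+C\epsilon$.

(ii) The continuous function $Y(h)=Q_h(X(h))-\theta$ has mean zero by (11). It need not concentrate when $p\gg n$, so we look for a nearby point where it is small.

Since $\mathbb E\|X\|^4\le C$ and $\mathbb E\|h\|^4\le3p^2$, we have $\mathbb EY^2\le Cp$. By Cantelli's inequality, each of the sets $\{Y\le\epsilon\}$ and $\{Y\ge-\epsilon\}$ has probability at least $\epsilon^2/(Cp)\ge e^{-Cn\epsilon^2}$. Apply (G1) to the distance from either set. That distance has mean at most $C\epsilon$, and so it is likely to be at most $C\epsilon$. The intermediate value theorem then gives a point $h'$ with
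$$\|h'-h\|\le C\epsilon,\qquad|Y(h')|\le\epsilon.$$

Put $\bar v=X(h')$. Then $\|\bar v-X\|\le C\epsilon$ and $|Q_h(\bar v)-\theta|\le C\epsilon$. Optimality of $\bar v$ at $h'$ gives
$$0\le Q_h(\bar v)+f(\bar v)-\Psi(h)\le\langle h'-h,\bar v-X\rangle\le C\epsilon^2.$$
By (10), $0\le Q_h-\ell_h\le C\epsilon^2$ at all points within $C\epsilon$ of $X$. So if $\theta\ge1/(4K)$, we can take $v^\uparrow=v^\downarrow=\bar v$.

Otherwise Lemma 1 gives $1/(4K)\le\omega\le2K^2$. Therefore $f(\bar v)=\omega+O(\epsilon)$ lies in $[c,C]$. For $|t|\le1$ let $v_t=\bar v+t(\bar v-v_0)$, so that $f(v_t)=(1+t)f(\bar v)$. The function $t\mapsto Q_{h'}(v_t)+f(v_t)$ is stationary at $t=0$. Hence
$$Q_h(v_t)=Q_h(\bar v)-tf(\bar v)+O(|t|\epsilon+t^2).$$
Take $t=-C'\epsilon$ for $v^\uparrow$ and $t=C'\epsilon$ for $v^\downarrow$, with $C'$ large. ∎

### C. Proof of Lemma 5

Fix a sequence $\nu$ in the class and put $\alpha=1/(20K^2)$. The map $t\mapsto a(tF_\nu)$ is continuous and nondecreasing on $[0,\infty)$, with limit $1/2$. Define
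$$t_\pm=\inf\{t\ge0:\ a(tF_\nu)\ge\pm\alpha^2\}.$$

*1) Two Gaussian estimates.* For $f=t_\pm F_\nu$ we have $\mathbb E\operatorname{dist}^2(h,B_f)\le2$. Fix $s\in[1,K/\alpha]$. By (19) and (G1), it is likely that $|\Psi_{s,f}-\mathbb E\Psi_{s,f}|\le C\epsilon$ and that the minimizer has norm at most $C$. Take a union bound over an $\epsilon$-grid of $s$ that contains $K/\alpha$.

If $1+\|v\|^2\le K^2$, then (10) gives $\ell_h(v)\ge Q_h^s(v)-\epsilon^2$ for some grid point $s\le K$. Combine this with (12), (13), Gordon's inequality and $|\gamma|\le2\epsilon$. With the stated probability,
$$r(v)+t_-F_\nu(v)\ge\frac1{2K}-K\alpha^2-C\epsilon\ge\frac1{4K}\qquad\text{for all such }v\in V.\tag{20}$$

Next apply Gordon's inequality with rows indexed by unit vectors $u$, and with $v$ in a ball of large constant radius. Test the auxiliary problem at the minimizer for $s=K/\alpha$. With the stated probability,
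$$\sup_{\|u\|=1}\inf_{v\in V}\big[u^\top(Gv-\bar w)+t_\pm F_\nu(v)\big]\le\frac K\alpha a(t_\pm F_\nu)+\frac{K\alpha}2+C\epsilon.\tag{21}$$
If $t_->0$, the right side for $t_-$ is negative. If $t_+>0$, the right side for $t_+$ is below $1/(8K)$. We may also assume $0<r(v_0)\le C$.

*2) Deterministic argument.* Let $\lambda$ be in the class, with $1+\|\hat v\|^2\le K^2$, and put $\hat\theta=r(\hat v)$. If $\hat\theta=0$, the first-order condition would force $\hat v=v_0$, contradicting $r(v_0)>0$. So we can define $\hat f=F_\lambda/\hat\theta$ and the unit vector $\hat u=(G\hat v-\bar w)/\hat\theta$. The first-order condition gives
$$m:=r(\hat v)+\hat f(\hat v)=\min_{v\in V}\big[\hat u^\top(Gv-\bar w)+\hat f(v)\big]\in[0,r(v_0)].$$

By (5), there is $t$ with $\hat f\le tF_\nu\le2\hat f$. If $t<t_-$, then (21) gives $m<0$, which is impossible. So $t\ge t_-$, and (20) gives $m\ge1/(8K)$. Now (21) also excludes $t<t_+$. Therefore $a(2\hat f)\ge\alpha^2$.

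Similarly, choose $t'$ with $f_\lambda\le t'F_\nu\le2f_\lambda$. Since $a(f_\lambda)\ge0$, we have $t'\ge t_-$. By (20) and Lemma 1,
$$\frac1{4K}\le\hat\theta+2f_\lambda(\hat v)\le(\theta_\lambda+2m)\frac{\hat\theta}{\theta_\lambda}\le C\frac{\hat\theta}{\theta_\lambda}.$$
Thus $\vartheta=\theta_\lambda\wedge(\hat\theta/2)$ satisfies $\vartheta\ge c\theta_\lambda$ and $a(F_\lambda/\vartheta)\ge\alpha^2$. By (11) and Lemma 1,
$$\frac{2K^2\theta_\lambda}{\sigma_\lambda}\ge\theta_\lambda(\theta_\lambda+\omega_\lambda)\ge\vartheta\theta_\lambda+\mathbb EF_\lambda(X_\lambda)\ge\vartheta\,\mathbb E\Psi_{\sigma_\lambda,F_\lambda/\vartheta}\ge c\,\theta_\lambda\sigma_\lambda\alpha^2.$$
Hence $\sigma_\lambda\le C$. ∎

### D. Proof of Corollary 1

Take any deterministic sequence with $\mu_\lambda\to\mu\in\mathcal K$, possibly along a subsequence of dimensions. Let $(\sigma_*,\tau_*)$ be the solution of the limiting equations in [1, Theorem 1]. Let $X_*$ be the map (3) at these parameters.

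By [1, Proposition 1], the SLOPE proximal operator agrees with the coordinatewise map $\eta$, up to $o(\sqrt p)$ in norm, along any $W_2$-converging sequence of inputs. Together with uniform integrability and Stein's lemma, this gives
$$\sigma_w^2+\mathbb E\|X_*\|^2\to\sigma_*^2,\qquad\mathcal L(X_*)\to\sigma_*/\tau_*>0,\qquad\mathbb E\phi_p(X_*)\to\Phi(\mu),$$
where $\phi_p(v)=p^{-1}\sum_i\psi(\beta_i+\sqrt n\,v_i,\beta_i)$.

Since $\mathbb E\|h\|^2=p/n$ is bounded, the first-order condition of (3) shows that $\mathcal E$ has a subgradient of norm $o(1)$ at $X_*$. On an $L^2$ ball of small fixed radius around $X_*$, the functional $\mathcal L$ is bounded away from zero and strongly convex, uniformly in $p$. So $\mathcal E$ is uniformly strongly convex there, and $\|X_\lambda-X_*\|_{L^2}\to0$. It follows that $\sigma_\lambda\to\sigma_*$ and $\mathbb E\phi_p(X_\lambda)\to\Phi(\mu)$.

Because this holds for every such sequence, a diagonal argument shows that $\Phi$ is continuous on $\mathcal K$. By compactness, $\sigma_\lambda$ is eventually bounded and $\mathbb E\phi_p(X_\lambda)-\Phi(\mu)\to0$, uniformly over the pairs $(\mu,\lambda)$ in the corollary.

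The function $\phi_p$ is Lipschitz on bounded sets, uniformly in $p$. Compose it with the projection onto a ball of large fixed radius, and apply Theorem 1 with $\epsilon=n^{-1/4}$. By (9) and (G1), the projection changes neither side of (7) in the limit. ∎
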